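\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{mathrsfs}
\usepackage{natbib}
\usepackage{float}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Equal-rank symmetric limits of immediate acceptance lotteries and the probabilistic rank rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the probabilistic rank (PR) rule can be obtained by running immediate acceptance with randomly drawn priorities in a large market. The number $m$ of object types is fixed, the population grows, and the lottery over priorities is anonymous and independent of preferences. For $m=3$ every lottery converges to the PR rule, and for $m\geq4$ none does. Given enough object types, there is a market in which all but an arbitrarily small fraction of the agents are strictly better off under the PR rule than under the limit of any lottery, and another in which they are strictly worse off. We then introduce \emph{equal-rank symmetry}, a weakening of equal-rank envy-freeness, and characterize for each $m\geq5$ the lottery limits that satisfy it. They divide each object by a generalized equal-sacrifice method. The methods attainable for every $m$ are exactly those generated by \emph{tiered raffles}.
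\newline\newline
\textbf{\emph{Keywords}}: Random assignment; Probabilistic rank rule; Tie-breaking; Large markets; Equal sacrifice; Copulas
\newline\newline
\textbf{\emph{JEL classification}}: C78; D47; D63; D71
\end{abstract}

\section{Introduction}

The Boston mechanism of school choice \citep{as2003} takes as input the agents' preferences and, for each object, a quota and a priority order. It then runs the \textbf{immediate acceptance algorithm}:

\emph{Step $1$}, every agent applies to the object she ranks first. Each object takes applicants in order of priority until it runs out of copies or applicants. These acceptances are final.

\emph{Step $k(\geqslant2)$}, every unassigned agent applies to the object she ranks $k^{th}$. Each object hands out its remaining copies in the same way.

When objects come without priorities, there are two ways to proceed. One is to draw priorities by lottery. A single uniformly drawn order gives the \textbf{random immediate acceptance (RIA) rule}. The other is to replace acceptance by simultaneous consumption of probability shares. This gives the \textbf{probabilistic rank (PR) rule}, which \citet{chj2021} propose as a remedy for the inefficiency of RIA and characterize by sd-rank-fairness and equal-rank envy-freeness.

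Serial dictatorship admits the same two treatments. They yield random serial dictatorship and the probabilistic serial rule of \citet{bm2001}, and \citet{ck2010} prove that these coincide in large markets. One might therefore expect the PR rule to be the large-market limit of RIA, or at least of immediate acceptance under some better designed lottery. Is it? If not, which rules of its kind are such limits?

We allow every anonymous lottery over priority profiles that does not depend on preferences, with arbitrary correlation across agents and objects. The number $m$ of object types is fixed as the market grows, and reported preferences are taken as given.

The answer to the first question is negative. For $m=3$ every lottery converges to the PR rule, but for $m\geq4$ no lottery limit is even equal-rank envy-free (Theorem \ref{thm:pr}). The disagreement can involve almost everyone. With $O(1/\varepsilon)$ object types there is a market in which a fraction $1-\varepsilon$ of the agents surely get a better object under the PR rule than under the limit of any lottery, including one designed for that market. In a second market they surely get a worse one (Theorem \ref{thm:gap}).

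Our main result answers the second question. ``Equal-rank symmetry'' asks that two agents get the same share of an object if they give it the same rank and have the same probability of getting something better. For $m\geq5$ we characterize the lottery limits with this property (Theorem \ref{thm:main}). Each of them treats an agent's unassigned probability as an income and her share of the current object as a tax, and levies that tax by one fixed generalized equal-sacrifice method. In particular, among these lottery limits the fairness axiom alone implies sd-rank-fairness, an efficiency property.

Finally, a method is attainable for every $m$ if and only if it comes from a \textbf{tiered raffle} (Theorem \ref{thm:raffle}). In such a lottery a common draw sorts agents into tiers and gives them weights, and each object orders each tier by its own weighted raffle.

\subsection{Literature review}

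The PR rule also appears in a remark of \citet{b2015}. Its characterization by \citet{chj2021} is a probabilistic counterpart of the work of \citet{ku2014} on the Boston mechanism. \citet{h2019} uses claims to construct sd-efficient rules. \citet{han2024} derives extensions of the probabilistic serial rule from deterministic mechanisms by a division method, as an alternative to randomizing over them.

The closest large-market results are those of \citet{ck2010} and \citet{lp2016}. The latter show, under a regularity condition, that symmetric mechanisms which are asymptotically efficient and asymptotically strategy-proof all have the same limit. Immediate acceptance remains manipulable in large markets, and we find an infinite-dimensional family of limits. Describing a large market by cutoffs is standard; see \citet{m2009}, \citet{al2016} and \citet{as2018}. \citet{a2023} compares lotteries under deferred acceptance, and \citet{clp2025} use copulas to study correlated priorities and tie-breaking in stable matching. \citet{pw2022} and \citet{o2026} study ranks under immediate acceptance when the number of objects grows and preferences are uniformly random. To our knowledge, it has not been asked which rules the lotteries can produce.

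Equal-sacrifice methods are characterized by \citet{y1988} and generalized by \citet{cm2017}. Those characterizations assume consistency and a composition axiom. We assume neither, and obtain the same structure from the existence of a lottery. The facts about copulas that we use are known and are cited where needed. In particular, Theorem \ref{thm:raffle} follows from Theorem \ref{thm:main} and the theory of Archimedean copulas \citep{k1974,mo1988,mn2009}. Theorem \ref{thm:pr} rests on the familiar fact that three uniform random variables cannot be pairwise countermonotonic.

\section{The model}

Let $A$ be a set of $m\geq3$ \textbf{object types}, or objects for short. Let $\mathscr P$ be the set of strict preferences over $A$, which we call \textbf{types}. We write a type as a list $\tau=(\tau_1,\ldots,\tau_m)$ from best to worst. If only the beginning of a list is given, the rest is fixed arbitrarily.

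A \textbf{market} is a pair $e=(\mu,q)$ of masses $\mu\in\mathbb R_+^{\mathscr P}$ and quotas $q\in\mathbb R_+^A$ with $\sum_aq_a\geq|\mu|>0$, where $|\mu|=\sum_\tau\mu_\tau$. Type $\tau$ is \textbf{present} if $\mu_\tau>0$. An \textbf{assignment} $\pi$ gives each present type a probability distribution $\pi_\tau$ over $A$, with $\sum_\tau\mu_\tau\pi_{\tau a}\leq q_a$ for each $a$. The \textbf{residual} of $\tau$ after rank $k$ is
\[
r_\tau^k=1-\sum_{j\leq k}\pi_{\tau\tau_j}.
\]
A \textbf{rule} selects an assignment for each market. The two axioms of \citet{chj2021} read as follows, where $\pi$ is the assignment selected at any market and $\tau,\sigma$ are present types.

A rule is \textbf{sd-rank-fair} if $\pi_{\tau a}>0$ and $a=\tau_k$ imply that $\tau_1,\ldots,\tau_{k-1}$ are fully allocated, and that $r_\sigma^j=0$ whenever $\sigma_j=a$ and $j<k$. A rule is \textbf{equal-rank envy-free} if $\tau_k=\sigma_k=a$ implies $\pi_{\tau a}\geq\min\{\pi_{\sigma a},r_\tau^{k-1}\}$.

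A \textbf{problem} consists of agents $1,\ldots,n$, their types, and positive integer quotas summing to at least $n$. Dividing the type counts and quotas by $n$ gives its market $(\mu^n,q^n)$. A sequence of problems with $n\to\infty$ \textbf{converges} to $(\mu,q)$ if $(\mu^n,q^n)\to(\mu,q)/|\mu|$. Every market is such a limit.

A \textbf{lottery} specifies, for each $n$, a probability distribution over profiles $(\succ_a)_{a\in A}$ of priority orders on $\{1,\ldots,n\}$ that is invariant under renaming the agents. Running immediate acceptance with priorities drawn from the lottery gives each agent a random allocation. Agents of the same type get the same one.

\begin{Definition}
A rule $\varphi$ is a \textbf{lottery limit} if there is a lottery such that, for every market $e$, every sequence of problems converging to $e$, and every type $\tau$ present in $e$, the random allocation of the agents of type $\tau$ converges to $\varphi_\tau(e)$.
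\end{Definition}

A \textbf{copula} is the distribution function of a random vector whose coordinates are uniform on $[0,1]$. Copulas are $1$-Lipschitz in each argument. The set $\mathscr C$ of copulas on $[0,1]^A$ is compact in the supremum norm. For $C\in\mathscr C$ and distinct objects $a_1,\ldots,a_d$, we write $C_{a_1\cdots a_d}$ for the margin on these coordinates, in this order. For a bivariate copula $T$, let
\[
T^{(1)}(u_1)=u_1,\qquad T^{(d)}(u_1,\ldots,u_d)=T\big(T^{(d-1)}(u_1,\ldots,u_{d-1}),u_d\big).
\]

\section{Divergence of the RIA rule from the PR rule}

The next example shows that replicating a problem does not bring RIA close to the PR rule, and that the limit depends on the lottery. The passages to the limit are justified by Proposition \ref{prop:limit} below.

\begin{example}\label{ex:one}
Let $A=\{a,b,c,d\}$ with quotas $1,1,1,3$. Two agents have type $\tau=(a,c,d,b)$ and four have type $\sigma=(b,c,d,a)$. Replicate agents and quotas many times. After Step 1 the residuals are $1/2$ and $3/4$, and both types turn to $c$.

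The PR rule gives everyone $1/6$ of $c$. If each object draws its own independent order, $c$ accepts a quarter of the applicants of each type. Under RIA, the rejected agents of type $\tau$ lie in the bottom half of the common order, and the rejected agents of type $\sigma$ above them just fill $c$. With rows $\tau,\sigma$ and columns $a,b,c,d$, the limits are
\[
\underbrace{\begin{pmatrix}\frac12&0&\frac16&\frac13\\[3pt]0&\frac14&\frac16&\frac7{12}\end{pmatrix}}_{\text{PR}},\qquad
\underbrace{\begin{pmatrix}\frac12&0&\frac18&\frac38\\[3pt]0&\frac14&\frac3{16}&\frac9{16}\end{pmatrix}}_{\text{independent orders}},\qquad
\underbrace{\begin{pmatrix}\frac12&0&0&\frac12\\[3pt]0&\frac14&\frac14&\frac12\end{pmatrix}}_{\text{RIA}}.
\]
In this market another lottery does reproduce the PR assignment. Let $a$ and $b$ use a common random order and let $c$ use its reverse. Then $c$ accepts the bottom sixth of each type. To settle our question we must therefore consider all lotteries.
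\end{example}

\section{Lottery limits and sacrifice rules}

Immediate acceptance and the PR rule can both be described by \textbf{cutoffs} $u_{a,k}\in[0,1]$, one for each object and step. Let $R_\tau^k$ be the mass of type $\tau$ that is unassigned after Step $k$, with $R_\tau^0=\mu_\tau$. We use two specifications.

\begin{itemize}
\item[(a)] \emph{Scores.} Agents of type $\tau$ have score vectors distributed according to a measure $\eta_\tau$ on $[0,1]^A$ with total mass $\mu_\tau$ and atomless marginals. An applicant is accepted if her score exceeds the cutoff. Thus $R_\tau^k=\eta_\tau(S_\tau^k)$, where $S_\tau^k=\{x:x_{\tau_j}\leq u_{\tau_j,j}\text{ for all }j\leq k\}$.
\item[(b)] \emph{Division.} A bivariate copula $T$ is given. An applicant with residual $r$ who faces cutoff $v$ gets the share $r-T(r,v)$. Thus $R_\tau^k=\mu_\tau T^{(k)}(u_{\tau_1,1},\ldots,u_{\tau_k,k})$.
\end{itemize}

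Let $q_a^k$ be $q_a$ minus the mass assigned to $a$ before Step $k$. The cutoffs \textbf{clear} if, for all $a$ and $k$,
\begin{equation}\label{eq:clear}
\sum_{\tau:\,\tau_k=a}\big(R_\tau^{k-1}-R_\tau^k\big)=\min\Big\{q_a^k,\ \sum_{\tau:\,\tau_k=a}R_\tau^{k-1}\Big\}.
\end{equation}

\begin{Lemma}\label{lem:cutoff}
In both specifications clearing cutoffs exist, and all clearing cutoffs give the same numbers $R_\tau^k$. The ratios $R_\tau^k/\mu_\tau$ are the residuals of an sd-rank-fair assignment. The numbers $R_\tau^k$ are jointly continuous in $q$ and the distribution functions of the $\eta_\tau$ (in the supremum norm) in case (a), and in $(\mu,q)$ in case (b).
\end{Lemma}

\begin{proof}
As $u_{\tau_k,k}$ goes from $0$ to $1$, $R_\tau^k$ rises continuously from $0$ to $R_\tau^{k-1}$. So \eqref{eq:clear} can be solved step by step.

Compare two clearing systems by induction on $k$. In case (a), suppose their sets $S_\tau^{k-1}$ agree up to $\eta_\tau$-null sets. At an object $a$, the system with the smaller cutoff has the smaller set $S_\tau^k$, up to a null set, for every $\tau$ with $\tau_k=a$. By \eqref{eq:clear} the total masses are equal, so these sets also agree up to null sets. In case (b) the same argument applies to the numbers $R_\tau^k=\mu_\tau T(R_\tau^{k-1}/\mu_\tau,u_{a,k})$ for the present types.

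Equation \eqref{eq:clear} shows that
\begin{equation}\label{eq:exhaust}
R_\tau^k>0\ \Longrightarrow\ \text{for each $j\leq k$, object $\tau_j$ is exhausted by the end of Step $j$.}
\end{equation}
If $R_\tau^m>0$, all objects are exhausted while some mass is unassigned, contrary to $\sum_aq_a\geq|\mu|$. So we obtain an assignment. Both parts of sd-rank-fairness follow from \eqref{eq:exhaust}.

For continuity, take convergent data with clearing cutoffs. Every subsequence has a further subsequence along which the cutoffs converge. Along it the $R_\tau^k$ converge and \eqref{eq:clear} passes to the limit. Uniqueness identifies the limit.
\end{proof}

We may take $u_{a,k}=1$ whenever $q_a^k=0$. For $C\in\mathscr C$, let $B^C$ be the rule given by (a) when each $\eta_\tau$ has distribution function $\mu_\tau C$. For a Borel probability measure $\nu$ on $\mathscr C$, let $B^\nu=\int B^C\,d\nu(C)$.

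\begin{Proposition}\label{prop:limit}
The lottery limits are exactly the rules $B^\nu$. Moreover, for any lottery, every infinite set of population sizes has an infinite subset along which the lottery converges to some $B^\nu$.
\end{Proposition}

\begin{proof}
Given a priority profile $\succ$ on $n$ agents, let $p_{ia}$ be the position of $i$ in $\succ_a$, counted from the bottom. Spread mass $1/n$ uniformly over the cube $\prod_a\big((p_{ia}-1)/n,\,p_{ia}/n\big]$ for each $i$. The sum of these measures has a distribution function $C_\succ\in\mathscr C$. Let $\eta_\tau^n$ be the sum over the agents of type $\tau$. Run immediate acceptance, and let $nu_{a,k}$ be the highest position of an applicant rejected by $a$ in Step $k$, or $0$ if there is none. These cutoffs clear for $(\eta^n,q^n)$. Hence $nR_\tau^k$ is the number of agents of type $\tau$ who are unassigned after Step $k$.

Now draw $\succ$ from a lottery. An independent, uniformly random renaming of the agents changes neither the law of $\succ$ nor $C_\succ$. Conditional on the profile before renaming, the cubes of type $\tau$ are a uniform sample without replacement. So at each point $x$ the distribution function of $\eta_\tau^n$ has conditional mean $\mu_\tau^nC_\succ(x)$ and conditional variance at most $1/n$. Both this function and $\mu_\tau^nC_\succ$ are $1$-Lipschitz in each argument. Chebyshev's inequality on finite grids shows that their distance in the supremum norm tends to $0$ in probability.

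Since $\mathscr C$ is compact, the law of $C_\succ$ converges weakly to some $\nu$ along a subsequence, which does not depend on the problems. Take problems converging to $(\mu,q)$, normalized so that $|\mu|=1$. Along the subsequence, the distribution functions of $(\eta_\tau^n)_\tau$ converge in law to $(\mu_\tau C)_\tau$, where $C$ has law $\nu$. The $R_\tau^k$ are bounded and, by Lemma \ref{lem:cutoff}, continuous. So their expectations converge, and the allocations converge to $B^\nu(\mu,q)$.

Conversely, given $\nu$, draw $C$ from $\nu$, give the agents independent score vectors with distribution function $C$, and let each object order them by score. By the Glivenko--Cantelli theorem, almost surely the empirical distribution of the scores converges to $C$ and the largest difference between a score and the corresponding $p_{ia}/n$ tends to $0$. Hence $C_\succ\to C$ almost surely, and the previous paragraph applies to the whole sequence.
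\end{proof}

Let $\varphi^T$ be the rule given by (b). Three cases are of special interest:
\begin{center}
\begin{tabular}{lll}
\hline
Copula & Share received & Division method\\
\hline
$T_{pr}(r,v)=\max\{r+v-1,0\}$ & $\min\{r,1-v\}$ & constrained equal awards\\
$T_{ind}(r,v)=rv$ & $(1-v)r$ & proportional\\
$T_{ria}(r,v)=\min\{r,v\}$ & $\max\{r-v,0\}$ & constrained equal losses\\
\hline
\end{tabular}
\end{center}
Under $T_{pr}$ the applicants consume the object at equal speeds until they are satiated or it is exhausted. This is the definition of the PR rule, so we write $\varphi^{pr}=\varphi^{T_{pr}}$. By Lemma \ref{lem:cutoff}, the PR assignments of problems converging to $e$ converge to $\varphi^{pr}(e)$.

Call a bivariate copula $T$ \textbf{associative} if $T(x,y)=T(y,x)$ and $T(T(x,y),z)=T(x,T(y,z))$ for all $x,y,z$. Such a $T$ has the following form \citep{ms1957,l1965}. The set $\{x:T(x,x)<x\}$ is a union of at most countably many disjoint open intervals $(\alpha_j,\beta_j)$, which we call \textbf{tiers}. For each tier there is a continuous, strictly decreasing $f_j:[\alpha_j,\beta_j]\to[0,\infty]$ with $f_j(\beta_j)=0$ such that
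\begin{equation}\label{eq:ling}
T(x,y)=f_j^{-1}\big(\min\{f_j(x)+f_j(y),\,f_j(\alpha_j)\}\big)\quad\text{for }x,y\in[\alpha_j,\beta_j].
\end{equation}
Outside these squares, $T(x,y)=\min\{x,y\}$.

\begin{Definition}
A \textbf{sacrifice rule} is a rule $\varphi^T$ with $T$ an associative copula.
\end{Definition}

\textbf{Remark:} If $(0,1)$ is the only tier, then $f(r_\tau^k)-f(r_\tau^{k-1})$ is the same for all applicants to an object in Step $k$ who remain unsatiated. This is equal sacrifice with utility $-f$ \citep{y1988}. With several tiers, the residuals are reduced one tier at a time from the top, as in the generalized methods of \citet{cm2017}. All three copulas in the table are associative.

\begin{Lemma}\label{lem:margins}
Let $T$ be a bivariate copula. If every $(m-2)$-dimensional margin of $C\in\mathscr C$ equals $T^{(m-2)}$, then $B^C=\varphi^T$.
\end{Lemma}

\begin{proof}
Fix a market and clearing cutoffs for $\varphi^T$, equal to $1$ at exhausted objects. For $k\leq m-2$ the $k$-dimensional margins of $C$ equal $T^{(k)}$. So the same cutoffs clear the first $m-2$ steps of $B^C$, with the same residuals.

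Consider an object $a$ in Step $m-1$, and call $\tau$ active if $R_\tau^{m-2}>0$. If the remaining supply of $a$ is zero or covers its applicants, the two rules treat them alike. Suppose neither holds. Total remaining supply is at least the total unassigned mass, so another object $a'$ also has positive remaining supply. By \eqref{eq:exhaust}, the first $m-2$ choices of every active type form the set $A\setminus\{a,a'\}$.

\textbf{Case} (i): every active type has met a cutoff equal to $1$. Dropping that coordinate, its residual under $B^C$ after facing cutoff $v$ at $a$ is given by an $(m-2)$-dimensional margin, and equals $T(r_\tau^{m-2},v)$. So the two rules divide $a$ in the same way.

\textbf{Case} (ii): some active $\tau$ has met only cutoffs below $1$. Then for each $j\leq m-2$, object $\tau_j$ had positive supply at the start of Step $j$. By \eqref{eq:exhaust}, no active type lists $\tau_j$ before position $j$. Hence every active type begins with $(\tau_1,\ldots,\tau_{m-2})$. Only one active type applies to $a$, and it gets the remaining supply under both rules.

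The rules thus agree in Step $m-1$. In Step $m$ all that remains of a residual goes to the last choice.
\end{proof}

In particular, the limit of RIA is $\varphi^{T_{ria}}$ and the limit under independent orders is $\varphi^{T_{ind}}$. To see this, take $C(u)=\min_au_a$ and $C(u)=\prod_au_a$.

\section{A new axiom}

Equal-rank envy-freeness prescribes how to treat applicants with different residuals. The next axiom compares only applicants whose residuals are equal.

\begin{Definition}
A rule satisfies \textbf{equal-rank symmetry} if at every market its assignment $\pi$ has the following property: for all present types $\tau,\sigma$ and all $k$, if $\tau_k=\sigma_k=a$ and $r_\tau^{k-1}=r_\sigma^{k-1}$, then $\pi_{\tau a}=\pi_{\sigma a}$.
\end{Definition}

\begin{Proposition}\label{prop:axiom}
Equal-rank envy-freeness implies equal-rank symmetry. Every rule $\varphi^T$ satisfies equal-rank symmetry.
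\end{Proposition}

\begin{proof}
If the residuals are equal, then $\pi_{\sigma a}\leq r_\sigma^{k-1}=r_\tau^{k-1}$. Equal-rank envy-freeness gives $\pi_{\tau a}\geq\pi_{\sigma a}$, and the reverse inequality follows in the same way. Under $\varphi^T$, a share depends only on the residual and the cutoff.
\end{proof}

The axiom does not relate different markets, objects or steps. Applied to $B^\nu$, it concerns only averages over $\nu$. The following lemma turns equality on average into equality almost surely. In it, $F(v)$ and $H(v)$ stand for the shares that two types, of masses $1+\delta$ and $1-\delta$, get at cutoff $v$, and $s$ stands for the supply.

\begin{Lemma}\label{lem:rigid}
Let $F$ and $H$ be random nonincreasing $1$-Lipschitz functions on $[0,1]$ with $F(1)=H(1)=0$. For $\delta\in(-1,1)$ and $s\geq0$, let
\[
V(\delta,s)=\min\{v:(1+\delta)F(v)+(1-\delta)H(v)\leq s\}.
\]
If $\E F(V(\delta,s))=\E H(V(\delta,s))$ for all $\delta$ and $s$, then $F=H$ almost surely.
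\end{Lemma}

\begin{proof}
Put $g=F-H$ and $D=F+H$. The set $\{v:D(v)+\delta g(v)\leq s\}$ is the interval $[V(\delta,s),1]$. Since $g$ is Lipschitz and $g(1)=0$, the hypothesis says that
\[
\E\int_0^1g'(v)\,\mathbf 1\{D(v)+\delta g(v)\leq s\}\,dv=0 .
\]
Multiply by $2(t-s)$ and integrate over $s\in[0,t]$. Writing $x_+=\max\{x,0\}$, we get
\[
\E\int_0^1g'(v)\,\big(t-D(v)-\delta g(v)\big)_+^2\,dv=0\qquad\text{for all }t\geq0,\ |\delta|<1 .
\]
Differentiate in $\delta$ at $0$, and then take the right derivative in $t$. Bounded convergence justifies both operations, and they give
\[
0=\E\int_0^1g'(v)g(v)\,\mathbf 1\{D(v)\leq t\}\,dv=-\tfrac12\,\E\big[g(V(0,t))^2\big].
\]
So almost surely $g(V(0,t))=0$ for all rational $t\geq0$. Take any $v$ and any rational $t\in[0,D(v)]$. Then $D(V(0,t))=t$. As $F$ and $H$ are both nonincreasing,
\[
|g(v)|=|g(v)-g(V(0,t))|\leq|D(v)-t| .
\]
Letting $t$ tend to $D(v)$ gives $g(v)=0$.
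\end{proof}

\section{Characterizing the equal-rank symmetric lottery limits}

Call an associative copula $T$ \textbf{$m$-admissible} if some $m$-dimensional copula has all its $(m-2)$-dimensional margins equal to $T^{(m-2)}$.

\begin{Theorem}\label{thm:main}
Let $m\geq5$. A rule $\varphi$ is a lottery limit and satisfies equal-rank symmetry if and only if $\varphi$ is the sacrifice rule $\varphi^T$ of an $m$-admissible copula $T$. In that case $T$ is unique, and $B^\nu=\varphi$ if and only if, for $\nu$-almost every $C$, all $(m-2)$-dimensional margins of $C$ equal $T^{(m-2)}$.
\end{Theorem}

\begin{proof}
Both ``if'' parts follow from Lemma \ref{lem:margins} and Propositions \ref{prop:limit} and \ref{prop:axiom}. For the converse, let $\varphi=B^\nu$ satisfy equal-rank symmetry, and let $\mathscr S$ be the support of $\nu$. In the markets below, unspecified masses and quotas are zero, $\delta\in(-1,1)$, and $s\geq0$. An object $o$ with a large quota ensures that total supply is sufficient.

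\medskip
\emph{\textbf{Step 1}: For each $C\in\mathscr S$ there is an associative copula $T_C$ such that, for $d\leq m-2$, all $d$-dimensional margins of $C$ equal $T_C^{(d)}$.}

Fix $2\leq d\leq m-2$, distinct objects $a_1,\ldots,a_{d-1},b,y,o$, and numbers $1=p_0\geq p_1\geq\cdots\geq p_{d-1}=p\geq0$. Consider the market with types
\[
\tau=(a_1,\ldots,a_{d-1},b,\ldots)\ \text{ of mass }1+\delta,\qquad
\sigma=(y,a_1,\ldots,a_{d-2},b,\ldots)\ \text{ of mass }1-\delta,
\]
and quotas
\[
q_{a_j}=(1+\delta)(p_{j-1}-p_j),\qquad q_y=(1-\delta)(1-p),\qquad q_b=s,\qquad q_o=2 .
\]
Under every $B^C$, type $\tau$ exhausts each $a_j$ before $\sigma$ applies to it, and $\sigma$ exhausts $y$. So both types reach $b$, their $d^{th}$ choice, with residual $p$.

The cutoffs met by $\tau$ can be any $u=(u_1,\ldots,u_{d-1})$ with
\begin{equation}\label{eq:levels}
C_{a_1\cdots a_j}(u_1,\ldots,u_j)=p_j\qquad(j=1,\ldots,d-1).
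\end{equation}
At cutoff $v$, the shares of $b$ received by $\tau$ and $\sigma$ are
\[
F_C(v)=p-C_{a_1\cdots a_{d-1}b}(u,v),\qquad H_C(v)=p-C_{yb}(p,v).
\]
These functions do not depend on $\delta$ or $s$. By the uniqueness argument of Lemma \ref{lem:cutoff}, $F_C$ is the same for all solutions of \eqref{eq:levels}. It is therefore continuous in $C$, since along a convergent sequence of copulas every limit point of solutions is a solution. Clearly $H_C$ is continuous in $C$ too.

The number $V(\delta,s)$ of Lemma \ref{lem:rigid} is a clearing cutoff at $b$. So equal-rank symmetry of $B^\nu$ is precisely the hypothesis of that lemma. Hence $F_C=H_C$ almost surely, and by continuity for all $C\in\mathscr S$. Given $C\in\mathscr S$ and any $u$, we may define the $p_j$ by \eqref{eq:levels}. We conclude that for all $C\in\mathscr S$, $u$ and $v$,
\begin{equation}\label{eq:nest}
C_{a_1\cdots a_{d-1}b}(u,v)=C_{yb}\big(C_{a_1\cdots a_{d-1}}(u),v\big).
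\end{equation}

For $d=2$ this says that $C_{ab}=C_{yb}$ for distinct $a,b,y$. Exchanging the two arguments gives $C_{ba}=C_{by}$. Any two ordered pairs of distinct objects are connected by such changes of one entry. So all bivariate margins equal one copula $T_C$, and $T_C(x,x')=C_{ab}(x,x')=C_{ba}(x',x)=T_C(x',x)$. Induction on $d$ in \eqref{eq:nest} shows that the $d$-dimensional margins equal $T_C^{(d)}$. Since $m-2\geq3$,
\[
T_C(T_C(x_1,x_2),x_3)=C_{aby}(x_1,x_2,x_3)=C_{bya}(x_2,x_3,x_1)=T_C(T_C(x_2,x_3),x_1).
\]
Thus $T_C$ is associative.

\medskip
\emph{\textbf{Step 2}: For $0<p<u\leq1$ there is a number $h(u,p)$ such that, for each $C\in\mathscr S$, some $w\in[0,1]$ satisfies}
\begin{equation}\label{eq:h}
T_C(u,w)=p\qquad\text{and}\qquad T_C(p,w)=h(u,p).
\end{equation}

Take distinct objects $a,b,c,y,o$, a number $t\in[0,u+p]$, and the following types:
\begin{center}
\begin{tabular}{ccccc}
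Type & $\tau$ & $\tau'$ & $\sigma'$ & $\sigma$\\
Mass & $1+\delta$ & $1-\delta$ & $2$ & $1-\delta$\\
\hline
 & $a$ & $a$ & $y$ & $y$\\
 & $c$ & $c$ & $c$ & $a$\\
 & $b$ & $o$ & $o$ & $b$
\end{tabular}
\end{center}
Let $q_a=2(1-u)$, $q_y=(3-\delta)(1-p)$, $q_c=2t$, $q_b=s$ and $q_o=6$. Fix $C\in\mathscr S$. The first choices exhaust $a$ and $y$, at cutoffs $u$ and $p$. The cutoff $w$ at $c$ then solves
\begin{equation}\label{eq:w}
\big(u-T_C(u,w)\big)+\big(p-T_C(p,w)\big)=t .
\end{equation}
Type $\sigma$ reaches $b$ with residual $p$. Type $\tau$ reaches $b$ with residual $\rho_C(t)=T_C(u,w)$, which does not depend on $\delta$ or $s$. By Lemma \ref{lem:cutoff}, $\rho_C(t)$ is continuous in $(C,t)$. It equals $u$ at $t=0$ and $0$ at $t=u+p$. So we can fix $t$ with $\int\rho_C(t)\,d\nu=p$.

For this $t$ and all $\delta,s$, the types $\tau$ and $\sigma$ have equal residuals under $B^\nu$ when they reach $b$. By Step 1, their shares of $b$ at cutoff $v$ are
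\[
F_C(v)=\rho_C(t)-T_C(\rho_C(t),v),\qquad H_C(v)=p-T_C(p,v).
\]
Equal-rank symmetry and Lemma \ref{lem:rigid} give $F_C(0)=H_C(0)$ almost surely. By continuity, $\rho_C(t)=p$ for all $C\in\mathscr S$. Now \eqref{eq:w} gives $T_C(p,w)=u-t$, and we set $h(u,p)=u-t$.

\medskip
\emph{\textbf{Step 3}: $T_C$ is the same for all $C\in\mathscr S$.}

Let $T$ and $\widetilde T$ be two of these copulas. For $u=1$, \eqref{eq:h} forces $w=p$. So $T(p,p)=h(1,p)=\widetilde T(p,p)$, and the two copulas have the same tiers. Fix a tier $(\alpha,\beta)$, and let $f$ and $\tilde f$ be the corresponding functions in \eqref{eq:ling}.

Take $\alpha<x<u\leq\beta$ and define $p\in(x,u)$ by $2f(p)=f(x)+f(u)$. Let $w$ and $\tilde w$ satisfy \eqref{eq:h} for $T$ and $\widetilde T$. We have $w\geq T(u,w)=p>\alpha$. Also $w<\beta$, since otherwise $T(u,w)=u$. The same bounds hold for $\tilde w$. By \eqref{eq:ling}, $f(w)=f(p)-f(u)$, so $f(p)+f(w)=f(x)$ and $h(u,p)=T(p,w)=x$. Applying \eqref{eq:ling} and \eqref{eq:h} to $\widetilde T$, and using $p,x>\alpha$, we obtain
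\[
\tilde f(u)+\tilde f(\tilde w)=\tilde f(p),\qquad \tilde f(p)+\tilde f(\tilde w)=\tilde f(x).
\]
Hence $2\tilde f(p)=\tilde f(x)+\tilde f(u)$. The continuous function $\tilde f\circ f^{-1}$ thus preserves midpoints on $[0,f(\alpha))$ and vanishes at $0$. It is therefore linear, and $\tilde f$ is a positive multiple of $f$. This holds on every tier, so $\widetilde T=T$.

\medskip
\emph{\textbf{Step 4}: Conclusion.}

The common copula $T$ is $m$-admissible by Step 1, and $\varphi=\varphi^T$ by Lemma \ref{lem:margins}. It remains to check that a rule $\varphi^T$ determines $T$. Take the market of Step 1 with $d=2$ and $\delta=0$, but with $q_{a_1}=1-u$ and $q_y=0$. Under $\varphi^T$, the residuals of $\tau$ and $\sigma$ after rank $2$ are $T(u,v)$ and $v$, where $v$ is the cutoff at $b$. As $s$ varies, $v$ takes every value in $[0,1]$. This proves uniqueness. Together with Steps 1 and 3, it also proves the last assertion of the theorem.
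\end{proof}

We next translate admissibility into conditions on the tiers. Write $\ell_j=\beta_j-\alpha_j$, and define the \textbf{generator} of tier $j$ by
\[
\psi_j(t)=\big(f_j^{-1}(\min\{t,f_j(\alpha_j)\})-\alpha_j\big)/\ell_j,\qquad t\geq0 .
\]
It is continuous, falls from $1$ to the limit $0$, and is strictly decreasing while positive. Such a function $\psi$ is \textbf{$d$-monotone} if it has $d-2$ derivatives on $(0,\infty)$, $(-1)^k\psi^{(k)}\geq0$ for $k\leq d-2$, and $(-1)^{d-2}\psi^{(d-2)}$ is nonincreasing and convex. By Theorem 2.2 of \citet{mn2009}, $\psi\big(\sum_{i\leq d}\psi^{-1}(u_i)\big)$ is a copula if and only if $\psi$ is $d$-monotone. Here $\psi^{-1}(0)=\inf\{t:\psi(t)=0\}$.

A \textbf{tiered raffle} is specified by disjoint open intervals $(\alpha_j,\beta_j)\subseteq(0,1)$ and a probability distribution $G_j$ on $(0,\infty)$ for each of them. It draws priorities as follows.
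\begin{itemize}
\item Each agent independently draws a uniform number from $[0,1]$. If it falls in $(\alpha_j,\beta_j)$, she joins tier $j$ and draws a weight from $G_j$.
\item Each object orders the agents by decreasing number, except that it redraws the order within each tier. It does so independently of the other objects, by sampling the members without replacement with probabilities proportional to their weights.
\end{itemize}
With no tiers this is the lottery of RIA. With the single tier $(0,1)$ and equal weights it gives independent orders.

\begin{Theorem}\label{thm:raffle}
Let $T$ be an associative copula with generators $\psi_j$.

(i) For $m\geq5$, the rule $\varphi^T$ is a lottery limit if every $\psi_j$ is $m$-monotone, and only if every $\psi_j$ is $(m-2)$-monotone.

(ii) The rule $\varphi^T$ is a lottery limit for every $m$ if and only if each $\psi_j$ is the Laplace transform of a probability distribution $G_j$ on $(0,\infty)$. It is then the limit of the tiered raffle with the tiers of $T$ and the weight distributions $G_j$. Every tiered raffle arises in this way.
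\end{Theorem}

\begin{proof}
Put $K_j^d(u)=\psi_j\big(\sum_{i\leq d}\psi_j^{-1}(u_i)\big)$. By \eqref{eq:ling}, $T^{(d)}(u)=\min_iu_i$ if this minimum lies in no tier. If it lies in tier $j$, then
\begin{equation}\label{eq:ordinal}
T^{(d)}(u)=\alpha_j+\ell_jK_j^d(\hat u),\qquad\text{where }\hat u_i=(\min\{u_i,\beta_j\}-\alpha_j)/\ell_j .
\end{equation}
If $T^{(d)}$ is a copula, restricting it to $[\alpha_j,\beta_j]^d$ and rescaling shows that $K_j^d$ is one. Conversely, suppose all $K_j^d$ are copulas, and use the standard ordinal sum construction \citep{ms2010}. Draw $U$ uniformly from $[0,1]$. If $U$ lies in no tier, let $X=(U,\ldots,U)$. If it lies in tier $j$, let $X_i=\alpha_j+\ell_jY_i$, with $Y$ drawn from $K_j^d$. By \eqref{eq:ordinal}, $X$ has distribution function $T^{(d)}$. Hence $T^{(d)}$ is a copula if and only if all $\psi_j$ are $d$-monotone.

If $T^{(m)}$ is a copula, then $T$ is $m$-admissible. If $T$ is $m$-admissible, then $T^{(m-2)}$ is a copula. Part (i) now follows from Theorem \ref{thm:main} and the fact, shown in Step 4, that $\varphi^T$ determines $T$.

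If $\varphi^T$ is a lottery limit for every $m$, each $\psi_j$ is completely monotone by (i). By Bernstein's theorem it is the Laplace transform of a probability distribution on $[0,\infty)$. There is no atom at $0$, because $\psi_j$ tends to $0$.

Conversely, let $\psi_j$ be the Laplace transform of $G_j$. Following \citet{mo1988}, draw $Z$ from $G_j$, draw independent standard exponential variables $\xi_a$, and set $Y_a=\psi_j(\xi_a/Z)$. Then
\[
\Pr(Y_a\leq u_a\text{ for all }a)=\E\exp\Big(-Z\sum_a\psi_j^{-1}(u_a)\Big)=K_j^m(u).
\]
Ordering agents by increasing $\xi_a/Z$ is sampling without replacement in proportion to the weights $Z$. So the tiered raffle orders the agents by independent score vectors with copula $T^{(m)}$. By the proof of Proposition \ref{prop:limit} and Lemma \ref{lem:margins}, its limit is $\varphi^T$. Finally, any tiers and Laplace transforms $\psi_j$ define an associative copula through \eqref{eq:ling}, with $f_j(x)=\psi_j^{-1}((x-\alpha_j)/\ell_j)$.
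\end{proof}

\begin{example}
Take the single tier $(0,1)$ and the Clayton generator $\psi(t)=(1+\theta t)_+^{-1/\theta}$, where $\theta\geq-1$. The sacrifice rule is the PR rule at $\theta=-1$. The copula tends to $T_{ind}$ as $\theta\to0$ and to $T_{ria}$ as $\theta\to\infty$. This generator is $d$-monotone exactly when $\theta\geq-1/(d-1)$ \citep{mn2009}. So for $m\geq5$ the rule is a lottery limit if $\theta\geq-1/(m-1)$, and is not one if $\theta<-1/(m-3)$.
\end{example}

The PR rule fills a weakly larger fraction of a smaller residual. The methods that are attainable for every $m$ all do the opposite, with independent orders as the boundary case.

\begin{Corollary}
Let $\pi$ be the assignment selected by the limit of a tiered raffle. If $\tau,\sigma$ are present, $\tau_k=\sigma_k=a$ and $0<r_\tau^{k-1}\leq r_\sigma^{k-1}$, then $\pi_{\tau a}/r_\tau^{k-1}\leq\pi_{\sigma a}/r_\sigma^{k-1}$.
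\end{Corollary}

\begin{proof}
We show that the continuous function $r\mapsto1-T(r,v)/r$ is nondecreasing on $(0,1]$. If $v$ lies in no tier, it equals $(1-v/r)_+$. If $v$ lies in tier $j$, it equals $0$ for $r\leq\alpha_j$ and $1-v/r$ for $r\geq\beta_j$. In between it equals
\[
\frac{r-\alpha_j}{r}\left(1-\frac{\psi_j(f_j(r)+f_j(v))}{\psi_j(f_j(r))}\right).
\]
Laplace transforms are log-convex and $f_j$ is decreasing, so both factors are nonnegative and nondecreasing in $r$.
\end{proof}

\textbf{Independence of the conditions:} The PR rule satisfies equal-rank symmetry but, by Theorem \ref{thm:pr} below, is not a lottery limit for $m\geq4$. Next, toss one coin to decide between RIA and independent orders. The limit is $\frac12\varphi^{T_{ria}}+\frac12\varphi^{T_{ind}}$, and for $m\geq5$ it violates equal-rank symmetry by Step 3. It also violates sd-rank-fairness. To see this, add to Example \ref{ex:one} an object with quota $7/8$ that $\tau$ ranks third and $\sigma$ ranks last. The mass applying to it is $1$ or $3/4$, depending on the coin. On average it is not fully allocated, although $\tau$ gets a worse object with positive probability.

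The bound $m\geq5$ in Theorem \ref{thm:main} cannot be lowered. For $m=4$, let $C(u)=\frac12\min_au_a+\frac12\prod_au_a$ and $K=\frac12T_{ria}+\frac12T_{ind}$. By Lemma \ref{lem:margins}, $B^C=\varphi^K$, so this lottery limit satisfies equal-rank symmetry. It is not a sacrifice rule, because the argument of Step 4 recovers $K$ from it, and
\[
K\big(K(\tfrac12,\tfrac12),\tfrac14\big)=\tfrac{11}{64}\neq\tfrac9{64}=K\big(\tfrac12,K(\tfrac12,\tfrac14)\big).
\]

\section{Separating the PR rule from all lotteries}

In this section lotteries need not satisfy equal-rank symmetry.

\begin{Theorem}\label{thm:pr}
If $m=3$, every lottery converges to the PR rule. If $m\geq4$, no lottery limit is equal-rank envy-free, and in particular the PR rule is not a lottery limit.
\end{Theorem}

\begin{proof}
For $m=3$ the hypothesis of Lemma \ref{lem:margins} holds for all $C$ and $T$. So every $B^\nu$ equals $\varphi^{pr}$, and the second part of Proposition \ref{prop:limit} gives convergence.

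Let $m\geq4$ and suppose that $B^\nu$ is equal-rank envy-free. Take distinct objects $a,b,y,o$, with unit masses of $\tau=(a,b,\ldots)$ and $\sigma=(y,b,\ldots)$. Let $q_a=1/2$, $q_b=1$, $q_o=2$, and let all other quotas be zero. The two types reach $b$ with residuals $1/2$ and $1$, and their shares of $b$ sum to $1$. Hence $\sigma$ gets at least $1/2$, and equal-rank envy-freeness forces $\tau$ to get its whole residual. So for almost every $C$ both types get $1/2$ of $b$ under $B^C$. The cutoff at $b$ is then $1/2$, and $C_{ab}(1/2,1/2)=0$.

There are finitely many pairs $a,b$, so some $C$ satisfies this equality for all of them. If $X$ has distribution function $C$, the events $\{X_a\leq1/2\}$, $a\in A$, each have probability $1/2$ and their pairwise intersections are null. This is impossible.
\end{proof}

The next result first makes this obstruction quantitative and then amplifies it along a rejection chain.

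\begin{Theorem}\label{thm:gap}
For each integer $L\geq1$ there are markets $e^+$ and $e^-$ with $3L+9$ objects, and a set of types making up the fraction $L/(L+24)$ of the population in each, with the following property. Each of these types gets one object with probability one under the PR rule, and another object with probability one under every lottery limit. It strictly prefers the first object in $e^+$ and the second in $e^-$.
\end{Theorem}

\begin{proof}
The objects and their quotas are
\[
q_a=q_b=1,\quad q_c=\tfrac32,\quad q_{d_0}=\tfrac13,\quad q_{d_1}=\cdots=q_{d_{L+1}}=\tfrac16,\quad q_o=4+\tfrac L6,
\]
together with $2L+3$ objects of quota zero. The stars in a list stand for distinct objects of quota zero. Four types have mass $1$ each:
\begin{center}
\begin{tabular}{cccc}
\hline
Type & Ranks 1--3 & Ranks 4--6 in $e^+$ & Ranks 4--6 in $e^-$\\
\hline
$\tau^1$ & $a,\ b,\ *$ & $*,\ d_1,\ o$ & $*,\ *,\ o$\\
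$\tau^2$ & $a,\ *,\ c$ & $*,\ d_1,\ o$ & $*,\ *,\ o$\\
$\tau^3$ & $*,\ b,\ c$ & $*,\ d_1,\ o$ & $*,\ *,\ o$\\
$\tau^4$ & $*,\ *,\ c$ & $*,\ *,\ o$ & $d_0,\ d_1,\ o$\\
\hline
\end{tabular}
\end{center}
In both markets there are also types $\gamma^1,\ldots,\gamma^L$ of mass $1/6$ each. Type $\gamma^j$ lists $2j+3$ stars, then $d_j$, then $d_{j+1}$. These types make up the fraction $L/(L+24)$ of the population.

\medskip
\emph{The first three steps.} Under the PR rule, every applicant to $a$, $b$ or $c$ gets the share $1/2$. So $\tau^1,\tau^2,\tau^3$ are satiated and $\tau^4$ has residual $1/2$.

Now fix any $C\in\mathscr C$ and let $X$ have distribution function $C$. Under $B^C$ the cutoff at $a$ in Step 1 is $1/2$. Let $v$ be the cutoff at $b$ in Step 2 and $w$ the cutoff at $c$ in Step 3. Put $E_a=\{X_a\leq1/2\}$, $E_b=\{X_b\leq v\}$ and $E_c=\{X_c\leq w\}$. After Step 3 the four types have residuals
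\[
x_1=\Pr(E_a\cap E_b),\qquad x_2=\Pr(E_a\cap E_c),\qquad x_3=\Pr(E_b\cap E_c),\qquad w .
\]
The mass applying to $b$ is $3/2$, so $x_1+v=1/2$. The mass applying to $c$ is $3/2+v$, so $x_2+x_3+w=v$. With $S=x_1+x_2+x_3$, this gives $w=1/2-S$ and $v\geq1/2-S$. By Bonferroni's inequality,
\[
1\geq\Pr(E_a\cup E_b\cup E_c)\geq\tfrac12+v+w-S\geq\tfrac32-3S .
\]
Hence $S\geq1/6$ and $w\leq1/3$, for every $C$.

\medskip
\emph{The fourth and fifth steps.} In $e^+$, the PR rule leaves $d_1$ untouched, while $B^C$ exhausts it because $S\geq1/6$. In $e^-$, the PR rule gives $\tau^4$ all of $d_0$ and all of $d_1$, while $B^C$ leaves $d_1$ untouched because $w\leq1/3$. In all cases $o$ absorbs what is left of $\tau^1,\ldots,\tau^4$ in Step 6.

\medskip
\emph{The remaining steps.} Type $\gamma^j$ applies to $d_j$ in Step $2j+4$ and to $d_{j+1}$ in Step $2j+5$. If $d_1$ is untouched after Step 5, then by induction each $\gamma^j$ gets all of $d_j$ and is satiated. If $d_1$ is exhausted, then by induction each $\gamma^j$ finds $d_j$ exhausted and takes all of $d_{j+1}$, one step before $\gamma^{j+1}$ applies to it.

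Thus in $e^+$ type $\gamma^j$ gets $d_j$ under the PR rule and $d_{j+1}$ under every $B^C$. In $e^-$ the reverse holds. Averaging over $C$ and applying Proposition \ref{prop:limit} completes the proof.
\end{proof}

\textbf{Remark:} The two markets are fixed before the lottery is chosen. By Proposition \ref{prop:limit}, the conclusion also holds for lotteries that fail to converge at other markets. Zero quotas are only a convenience. By Lemma \ref{lem:cutoff} and the compactness of $\mathscr C$, replacing them with small positive rational quotas changes all probabilities by an arbitrarily small amount, uniformly in $C$. The resulting markets are limits of replicas of ordinary finite problems.

\section{Final remarks}

The equivalence between lotteries and simultaneous consumption that holds for serial dictatorship fails for immediate acceptance once there are four object types. RIA does become sd-rank-fair in large markets. Its limit, however, divides each object by constrained equal losses, whereas the PR rule uses constrained equal awards. In a large market the choice between the two is therefore a distributional one, and no anonymous lottery over priorities drawn independently of preferences reproduces the PR rule.

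Several questions remain. For a fixed $m$, Theorem \ref{thm:main} is exact, but the explicit conditions in Theorem \ref{thm:raffle}(i) differ by two orders of monotonicity. We have not characterized the limits obtained when an object may use different priorities in different steps, and we have not considered strategic reports. Table 1 collects the properties of the limits discussed above.

\begin{table}[H]
\caption{Large-market limits and axioms ($m\geq5$)}
\begin{center}
\begin{tabular}{lccccc}
\hline
 & RIA & Independent & Tiered raffles & Coin toss & PR\\
\hline
Lottery limit & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\times$\\
Sd-rank-fairness & $\surd$ & $\surd$ & $\surd$ & $\times$ & $\surd$\\
Equal-rank symmetry & $\surd$ & $\surd$ & $\surd$ & $\times$ & $\surd$\\
Equal-rank envy-freeness & $\times$ & $\times$ & $\times$ & $\times$ & $\surd$\\
\hline
\end{tabular}
\end{center}
\end{table}

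\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{as2003}
Abdulkadiro\u{g}lu, A. and S\"onmez, T. (2003). School choice: A mechanism design approach. \emph{American Economic Review}, 93, 729--747.

\bibitem[Agarwal and Somaini(2018)]{as2018}
Agarwal, N. and Somaini, P. (2018). Demand analysis using strategic reports: An application to a school choice mechanism. \emph{Econometrica}, 86, 391--444.

\bibitem[Arnosti(2023)]{a2023}
Arnosti, N. (2023). Lottery design for school choice. \emph{Management Science}, 69, 244--259.

\bibitem[Azevedo and Leshno(2016)]{al2016}
Azevedo, E. M. and Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124, 1235--1268.

\bibitem[Bogomolnaia(2015)]{b2015}
Bogomolnaia, A. (2015). Random assignment: Redefining the serial rule. \emph{Journal of Economic Theory}, 158, 308--318.

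\bibitem[Bogomolnaia and Moulin(2001)]{bm2001}
Bogomolnaia, A. and Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100, 295--328.

\bibitem[Castera et~al.(2025)]{clp2025}
Castera, R., Loiseau, P. and Pradelski, B. S. R. (2025). Correlation of rankings in matching markets. arXiv:2512.05304.

\bibitem[Chambers and Moreno-Ternero(2017)]{cm2017}
Chambers, C. P. and Moreno-Ternero, J. D. (2017). Taxation and poverty. \emph{Social Choice and Welfare}, 48, 153--175.

\bibitem[Che and Kojima(2010)]{ck2010}
Che, Y.-K. and Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78, 1625--1672.

\bibitem[Chen et~al.(2021)]{chj2021}
Chen, Y., Harless, P. and Jiao, Z. (2021). The probabilistic rank random assignment rule and its axiomatic characterization. arXiv preprint, April 2021.

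\bibitem[Han(2024)]{han2024}
Han, X. (2024). A theory of fair random allocation under priorities. \emph{Theoretical Economics}, 19, 1185--1221.

\bibitem[Harless(2019)]{h2019}
Harless, P. (2019). Efficient rules for probabilistic assignment. \emph{Journal of Mathematical Economics}, 84, 107--116.

\bibitem[Kimberling(1974)]{k1974}
Kimberling, C. H. (1974). A probabilistic interpretation of complete monotonicity. \emph{Aequationes Mathematicae}, 10, 152--164.

\bibitem[Kojima and \"Unver(2014)]{ku2014}
Kojima, F. and \"Unver, M. U. (2014). The ``Boston'' school-choice mechanism: An axiomatic approach. \emph{Economic Theory}, 55, 515--544.

\bibitem[Ling(1965)]{l1965}
Ling, C.-H. (1965). Representation of associative functions. \emph{Publicationes Mathematicae Debrecen}, 12, 189--212.

\bibitem[Liu and Pycia(2016)]{lp2016}
Liu, Q. and Pycia, M. (2016). Ordinal efficiency, fairness, and incentives in large markets. Working paper.

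\bibitem[Marshall and Olkin(1988)]{mo1988}
Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. \emph{Journal of the American Statistical Association}, 83, 834--841.

\bibitem[McNeil and Ne\v{s}lehov\'a(2009)]{mn2009}
McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Annals of Statistics}, 37, 3059--3097.

\bibitem[Mesiar and Sempi(2010)]{ms2010}
Mesiar, R. and Sempi, C. (2010). Ordinal sums and idempotents of copulas. \emph{Aequationes Mathematicae}, 79, 39--52.

\bibitem[Miralles(2009)]{m2009}
Miralles, A. (2009). School choice: The case for the Boston mechanism. In \emph{Auctions, Market Mechanisms and Their Applications}, Springer.

\bibitem[Mostert and Shields(1957)]{ms1957}
Mostert, P. S. and Shields, A. L. (1957). On the structure of semigroups on a compact manifold with boundary. \emph{Annals of Mathematics}, 65, 117--143.

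\bibitem[Ortega(2026)]{o2026}
Ortega, J. (2026). Asymptotic equivalence of immediate and deferred acceptance. arXiv:2607.24970.

\bibitem[Pritchard and Wilson(2022)]{pw2022}
Pritchard, G. and Wilson, M. C. (2022). Asymptotic welfare performance of Boston assignment algorithms. arXiv:2205.15418.

\bibitem[Young(1988)]{y1988}
Young, H. P. (1988). Distributive justice in taxation. \emph{Journal of Economic Theory}, 44, 321--335.

\end{thebibliography}
\end{document}
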